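# The Likelihood of the Stochastic Integrate-and-Fire Model: Strict Concavity, Spurious Maxima, and Global Estimation of the Leak

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paninski, Pillow and Simoncelli (2004) stated that the spike-time likelihood of a noisy leaky integrate-and-fire neuron has no non-global local maxima, whatever the data. We show that this is false when the leak is fitted, and we prove what holds instead, for white noise in continuous time. With known conductance and linearly independent covariates, the log likelihood is strictly concave, and a maximizer exists exactly when no noiseless neuron is consistent with the data. With a fitted leak, suitably designed stimuli give the profile log likelihood an essentially arbitrary shape on any compact range of leaks. This happens with a scalar stimulus and no post-spike current, even for unlimited data generated by the model. Nevertheless, on bounded parameter ranges and for $n$ interspike intervals of bounded length, the global maximum over all parameters is reached within $\varepsilon$ by $O(\sqrt{n/\varepsilon})$ concave maximizations. Finally, among one-dimensional subthreshold dynamics of at most quadratic growth, only affine dynamics exclude spurious maxima for all data.

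## 1 Introduction

An extracellular recording reveals when a neuron fires but hides its voltage. Fitting an integrate-and-fire model to such a recording therefore means maximizing a product of first-passage densities, and one needs to know whether a local search can be trusted.

The standard answer is Theorem 1 of Paninski, Pillow and Simoncelli (2004), referred to below as PPS. It asserts that the likelihood has no non-global local extrema jointly in the stimulus filter, post-spike current, reset, reversal potential and leak conductance. PPS left open whether this extends to synaptic conductances, spike-dependent conductances or nonlinear dynamics. Later work developed methods for computing the likelihood with time-varying conductance (Paninski et al., 2008) and a concave weak-noise approximation for inferring currents (Monasson and Cocco, 2011). Dong et al. (2011) took the theorem as established for the leaky model and studied numerically a generalized model that it does not cover. We know of no earlier counterexample to it.

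The PPS argument, which integrates out a log-concave function, is sound when the leak is held fixed. We strengthen that part to strict concavity, with a sharp curvature bound and an existence criterion (Theorem 1). In the leak the assertion is false, and the profile likelihood can have any number of peaks (Theorem 2). We then recover a global guarantee for the full parameter set, and for any fixed number of fitted conductances, by a different method (Theorem 3). Last, we answer the question about nonlinear dynamics (Theorem 4).

## 2 The Model

Between spikes the voltage obeys

$$dV=\big(-\gamma(t)(V-V_{leak})+\vec k\cdot\vec x(t)+I_{hist}(t)\big)\,dt+dW,$$

where $W$ is a standard Brownian motion. On reaching $1$ the neuron spikes and returns to $V_{reset}<1$. The post-spike current $I_{hist}$ is linear in a finite vector $\vec h$. The conductance $\gamma$ may depend on the stimulus and on past spikes; PPS take it to be a constant $g>0$. All waveforms are assumed piecewise $C^1$.

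We work with the distance to threshold, $Y=1-V$. On the $i$th interspike interval, of length $T_i$ and with time measured from its start,

$$dY=\big(-\gamma_i(t)Y+u_i(t)\big)\,dt+dB,\qquad Y_0=a=1-V_{reset}>0. \tag{1}$$

Here $B=-W$. The drive $u_i$ is a linear combination of known covariates, and $\beta$ denotes the vector consisting of $a$ and their coefficients. In the PPS model,

$$u=\mu-\vec k\cdot\vec x-I_{hist},\qquad \mu=g(1-V_{leak}),\qquad \beta=(a,\mu,\vec k,\vec h).$$

Let $m_i^\beta(t)$ solve (1) without noise or threshold; it is linear in $\beta$. Let $v_i(t)$ be the variance of $Y_t$ without the threshold.

Write $f_i$ for the continuous density of the first hitting time of $0$, evaluated at $T_i$. The likelihood is $L=\prod_i f_i$, the quantity that PPS compute by density evolution, and $\ell=\log L$.

## 3 The Estimation Problem

### 3.1 Known conductance

Call a vector $\eta\ne0$ *separating* if

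$$m_i^\eta\ge0\ \text{ on }[0,T_i]\quad\text{and}\quad m_i^\eta(T_i)=0\qquad\text{for every }i.$$

Such a vector describes a noiseless neuron that never exceeds threshold and touches it at every observed spike. This is the sense in which a noiseless neuron can be consistent with the data.

**Theorem 1.** *Let the conductances $\gamma_i(t)$ be known, of either sign. For any data:*

*(i) The function $\ell(\beta)+\frac12\sum_i m_i^\beta(T_i)^2/v_i(T_i)$ is concave on $\{a>0\}$.*

*If the covariates are linearly independent as functions on the record, then also:*

*(ii) $\ell$ is strictly concave.*

*(iii) $\ell$ has a maximizer, necessarily unique, if and only if there is no separating vector.*

Part (i) says that $\ell$ is at least as curved as the weighted regression of noiseless voltage on threshold at the spike times. The factor $\frac12$ cannot be increased (Appendix B). Part (ii) holds even when there are fewer spikes than parameters, so that this regression is degenerate.

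Part (iii) is a first-passage analogue of the separation criterion for binary regression (Silvapulle, 1981; Albert and Anderson, 1984). Sablica et al. (2026) prove existence and uniqueness criteria of this kind for events defined by finitely many linear inequalities. Here there is a continuum of inequalities, and the observed event has probability zero.

### 3.2 Fitted leak

The PPS proof discretizes time, sets $\alpha=e^{-g\Delta t}$, and claims that the pairs of parameters and noise paths consistent with the spikes form a convex set. But the constraints contain products of $\alpha$ with the noise, as in $\alpha N_1+N_2<1$, and such sets are not convex.

A two-spike example shows that no change of parameters repairs this. Take the discretized model

$$Y_j=\alpha Y_{j-1}+\mu-kx_j+N_j,\qquad Y_0=a,$$

with independent standard normal $N_j$ and a spike at the first $j$ with $Y_j\le0$. Let one interval have stimulus $(4,-4,21)$ and a spike in bin 3. Let the other have stimulus $(0,0,20,30)$ and a spike in bin 4. The two means of $Y_3$ differ by $k(2\alpha-1)^2$.

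At $\alpha=\frac12$, therefore, $L\le \Pr(Y_3\le0)\Pr(Y_3>0)\le\frac14$ for all $(a,\mu,k)$. For any other $\alpha\in(0,1)$, take $a=k=1$ and choose $\mu$ so that the second interval has mean $(2\alpha-1)^2/2$ in bin 3. Then $6<\mu<21$, and both noiseless paths satisfy all their constraints strictly. Multiplying $(a,\mu,k)$ by a large number sends $L$ to $1$. So $\{L>\frac14\}$ is disconnected, which is impossible for a log-concave function on a convex domain.

For the exact likelihood much more is true. Define the profile $P(g)=\sup_\beta\ell(g,\beta)$.

**Theorem 2.** *Let the conductance be a constant $g$, the stimulus scalar, and the post-spike current absent. Let $J\subset(0,\infty)$ be a compact interval, $\psi$ a continuous function on $J$, and $\varepsilon>0$.*

*(a) There are a record of three interspike intervals, with piecewise constant stimulus, and a constant $C$ such that $|P(g)-C-\psi(g)|<\varepsilon$ on $J$.*

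*(b) Let $\theta^*=(g^*,a^*,\mu^*,k^*)$ be any parameter with $g^*\in J$ and $k^*\ne0$, and suppose $\psi\le0=\psi(g^*)$. There are $\lambda>0$ and three piecewise constant waveforms with the following property. Play the waveforms in rotation, starting the next one at each spike, and let the neuron $\theta^*$ generate $3n$ intervals. Then almost surely, for all large $n$,*

$$\sup_{g\in J}\left|\frac{P(g)-\ell(\theta^*)}{\lambda n}-\psi(g)\right|<\varepsilon .$$

*In both conclusions $P$ is continuous on $J$, and the supremum defining it is attained for each $g\in J$.*

Each local maximum of $P$ inside $J$ thus gives a local maximum of $\ell$ in all parameters. Choosing $\psi$ with many peaks of different heights produces any number of non-global local maxima. In (b) they persist as $n\to\infty$, and their deficit in log likelihood grows linearly in $n$. The condition $\psi\le0=\psi(g^*)$ cannot be dropped, since the true parameter maximizes the expected log likelihood.

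The proof holds the voltage far below threshold and then applies a steep ramp, so that the spike time reads out the hidden voltage. Stimuli that first suppress and then excite also arise in optimal designs for estimating the time constant (Iolov et al., 2017).

## 4 Computational Methods

Although $P$ need not be unimodal, its peaks cannot be arbitrarily sharp when the drive is bounded. To include synaptic and spike-triggered conductances, let

$$\gamma(t)=\sum_{l=1}^d g_l\,\gamma^{(l)}(t),\qquad g_l>0,$$

with known waveforms $0\le\gamma^{(l)}\le1$. Give each conductance a free reversal potential $E_l$. The drive then contains the terms $g_l(1-E_l)\gamma^{(l)}$, whose coefficients we include in $\beta$. The full PPS model, with its post-spike current, is the case $d=1$, $\gamma^{(1)}\equiv1$.

**Theorem 3.** *Let $\mathcal D$ be a nonempty convex set of vectors $\beta$ on which $0<a\le A$ and $|u_i(t)|\le U$ for all $i,t$. Put*

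$$P_{\mathcal D}(\vec g)=\sup_{\beta\in\mathcal D}\ell(\vec g,\beta),\qquad M=\sum_iT_i\big(A+4UT_i+\sqrt{3T_i}\big)^2 .$$

*Then $P_{\mathcal D}+\frac M2g_l^2$ is convex in each $g_l$. Consequently, if a compact box $\mathcal G\subset(0,\infty)^d$ is subdivided by a rectangular grid of mesh at most $\Delta$,*

$$\sup_{\mathcal G\times\mathcal D}\ell\ \le\ \max_{\vec g\in\text{grid}}P_{\mathcal D}(\vec g)+\frac{dM\Delta^2}{8}.$$

By Theorem 1, each grid value is a concave maximization. For a single leak in an interval $J$, the global maximum is therefore found within $\varepsilon$ by solving

$$1+\big\lceil |J|\sqrt{M/(8\varepsilon)}\,\big\rceil$$

concave problems. For $n$ intervals of bounded length, and fixed $d$, $\mathcal G$, $A$ and $U$, the count is $O((n/\varepsilon)^{d/2})$. It does not otherwise depend on the dimensions of $\vec k$ and $\vec h$. We count concave problems here, not the cost of solving them.

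## 5 Extension to Nonlinear Dynamics

Now replace (1) by

$$dY=\big(F(Y)+\mu-kx(t)\big)\,dt+dB,\qquad Y_0=a, \tag{2}$$

where $F\in C^1[0,\infty)$ is known and $|F'(y)|\le C(1+y)$. This covers the quadratic and exponential integrate-and-fire models with a finite threshold. Only $(a,\mu,k)$ are fitted.

**Theorem 4.** *The likelihood of model (2) has no non-global local maximum for every finite record, with scalar stimulus, if and only if $F$ is affine.*

Thus any nonlinearity in this class, however weak, produces a spurious maximum for some record.

## 6 Discussion

These results locate the boundary of the PPS guarantee. It holds, in a stronger form, for linear dynamics with any known conductance time course. It fails for every non-affine $F$ in (2). It fails for a fitted leak, and hence for fitted conductances in general, since a constant waveform is one of them. In practice, Theorem 3 supports scanning the conductances on a grid and using ascent only for the remaining parameters.

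Our counterexamples use strong, purpose-built stimuli. They do not show that spurious maxima are common under, for example, white-noise stimulation; that question remains open. We have not treated colored noise or resonant dynamics, and we do not claim that the count in Theorem 3 is optimal.

## Appendix A: Proof of Theorem 1

Throughout, $\varphi_v$ is the $N(0,v)$ density, $\|\cdot\|$ is the supremum norm, and $c,C$ are positive constants that may change from line to line. We drop the index $i$ when treating one interval.

### A.1 Two formulas for the density

Brownian motion from $a$ first hits $0$ with density $q_a(T)=(a/T)\varphi_T(a)$. Given that it does so at time $T$, it is a three-dimensional Bessel bridge $R$ from $a$ to $0$, that is, the modulus of a three-dimensional Brownian bridge (Williams, 1974). For drift $F(y)+u(t)$, with $F$ as in Section 5, Girsanov's theorem and Itô's formula give

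$$f=q_a(T)\,\mathbb E\,\mathcal E(R),\qquad 
\log\mathcal E(Y)=\int_0^Tu\,dY-\int_0^aF-\frac12\int_0^T\big[F'(Y)+(F(Y)+u)^2\big]dt. \tag{3}$$

This representation is standard; see Ichiba and Kardaras (2011) for the autonomous case. The first integral is defined pathwise by integration by parts, so $\log\mathcal E(Y)\le C(1+\|Y\|)$, locally uniformly in the parameters. Hence $f$ is positive, finite, and continuous in $T$ and the parameters. It tends to $0$ as $a\to0$, locally uniformly in the other parameters.

For model (1), put

$$\Gamma(t)=\int_0^t\gamma,\qquad s(t)=\int_0^te^{2\Gamma},\qquad S=s(T).$$

In the time $s$, the process $Z=e^\Gamma Y$ is a Brownian motion plus the function $z(s(t))=e^{\Gamma(t)}m(t)$. So (3) applies to $Z$ with $F=0$. Also $v(t)=e^{-2\Gamma(t)}s(t)$. Define

$$w(s)=z(s)-\frac sSz(S),\qquad\text{so that}\qquad \dot w=e^{-\Gamma}u-\frac{z(S)}S,\quad w(0)=a,\quad w(S)=0. \tag{4}$$

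Let $b$ be a Brownian bridge from $0$ to $0$ on $[0,S]$. The factorization in the next lemma is of the type found by Durbin (1985) and Borovkov and Downes (2010). We prove it for our class of inputs.

**Lemma 1.** *The limit*

$$\Psi(w)=\lim_{\delta\downarrow0}\frac1{2\delta}\Pr\big(w(s)+\delta s/S+b(s)\ge0\ \text{ for all }s\le S\big)$$

*exists in $(0,\infty)$, and*

$$f=\varphi_{v(T)}(m(T))\;e^{\Gamma(T)}\,\Psi(w). \tag{5}$$

*The density of $Y_T$ at $y$, on paths that have not hit $0$, is $(2f+o(1))y$ as $y\downarrow0$. Moreover:*

*(i) $\Psi$ is log-concave and nondecreasing in $w$.*

*(ii) $\Psi(w)=\lambda$ when $w(s)=\lambda(S-s)$.*

*(iii) If $w(s)\ge\min\{\lambda(S-s),\,a+\kappa s\}$ with $\lambda,\kappa>0$, then $\Psi(w)\ge\lambda(1-e^{-2a\kappa})$.*

*Proof.* A Brownian bridge from $y>0$ to $y'>0$ over time $S$ stays positive with probability $1-e^{-2yy'/S}$.

The density of $Z_S$ at $\delta$, on surviving paths, is $\varphi_S(\delta-z(S))$ times the probability defining $\Psi$. By the Cameron–Martin formula it also equals

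$$\varphi_S(\delta-a)\,(1-e^{-2a\delta/S})\;\mathbb E\exp\Big(\int\dot z\,dR^\delta-\frac12\int\dot z^2\Big),$$

where $R^\delta$ is the Bessel bridge from $a$ to $\delta$. Realize $R^\delta$ as the modulus of a three-dimensional bridge ending on the sphere of radius $\delta$, so that $\|R^\delta-R\|\le\delta$. Divide by $2\delta$. By dominated convergence the limit is the hitting density (3) of $Z$. Multiplying by $s'(T)=e^{2\Gamma(T)}$ gives (5), and the same limit gives the statement about $Y_T$.

For (i), the constraint is convex jointly in $(w,b)$. Marginals of log-concave functions are log-concave (Prékopa, 1973). Apply this on finite sets of times, refine the sets, and let $\delta\downarrow0$. Monotonicity is immediate, and (ii) follows from the bridge formula.

For (iii), the event defining $\Psi$ contains the intersection of

$$\{\lambda(S-s)+\delta s/S+b\ge0\}\qquad\text{and}\qquad\{a+\kappa s+b\ge0\}.$$

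Increasing events of a Gaussian vector with nonnegative covariances are positively correlated (Pitt, 1982). This passes to $b$ by refinement. The second event has probability at least $1-e^{-2a\kappa}$, and (ii) handles the first. ∎

By (i) and (ii), $\Psi(w)$ is at most the Lipschitz constant of $w$.

### A.2 Concavity

Since $w$ is linear in $\beta$, part (i) of the theorem follows from (5) and Lemma 1(i).

For part (ii), take distinct parameters $\beta_0,\beta_1$ and put $\beta_r=(1-r)\beta_0+r\beta_1$. By linear independence, some interval contains a time $t_0\in(0,T)$ with $m_0(t_0)\ne m_1(t_0)$, where subscripts now refer to $r$. It suffices to show $f_{1/2}>\sqrt{f_0f_1}$ for that interval.

Write $Y=m_r+N$, where the law of the noise $N$ does not depend on $r$. The Markov property at $t_0$ gives

$$f_r=\int G_r(y)\,dy,\qquad G_r(y)=\varphi_{v(t_0)}(y)\,H_r(y).$$

Here $H_r(y)$ is the product of two factors. One is the probability of survival to $t_0$ given $N_{t_0}=y$. The other is the density of hitting $0$ at $T$, starting from $m_r(t_0)+y$ at time $t_0$. Both are log-concave jointly in $(r,y)$, the first by Prékopa's theorem and the second by part (i). Thus $G_r$ is positive and continuous on $(-m_r(t_0),\infty)$ and vanishes below that half-line.

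We use the transport proof of the Prékopa–Leindler inequality. Let $\Theta$ be the increasing $C^1$ map carrying the density $G_0/f_0$ to $G_1/f_1$, so that $G_1(\Theta)\Theta'/f_1=G_0/f_0$. The Gaussian factor gives

$$G_{1/2}\Big(\frac{y+y'}2\Big)\ge e^{(y-y')^2/8v(t_0)}\sqrt{G_0(y)G_1(y')}.$$

Since $(1+\Theta')/2\ge\sqrt{\Theta'}$,

$$f_{1/2}\ge\int G_{1/2}\Big(\frac{y+\Theta}2\Big)\frac{1+\Theta'}2\,dy
\ge\sqrt{f_0f_1}\int e^{(\Theta(y)-y)^2/8v(t_0)}\,\frac{G_0(y)}{f_0}\,dy .$$

The two half-lines have different endpoints, so $\Theta$ is not the identity. The last integral therefore exceeds $1$.

### A.3 Existence

Suppose $\eta$ is separating. Along any ray $\beta+r\eta$, $r\ge0$, each $m_i(T_i)$ is constant and each $w_i$ is nondecreasing in $r$. By (5), $\ell$ is nondecreasing along the ray. By strict concavity it is increasing, so no $\beta$ is a maximizer.

Now suppose there is no separating vector. The superlevel sets of $\ell$ are convex. They are closed, because $L\to0$ as $a\to0$. If one were unbounded, it would contain a ray $\beta+r\eta$, and the $a$-component of $\eta$ would be nonnegative. Along this ray the Lipschitz bound on $\Psi$ gives $f_j\le C(1+r)$ for every $j$. Since $\eta$ is not separating, one of two cases occurs.

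- Some $m_i^\eta(T_i)\ne0$. Then (5) gives $f_i\le Ce^{-cr^2}$.
- Some $m_i^\eta(t_0)<0$ with $0<t_0<T_i$. The Markov property and the Lipschitz bound give $f_i\le C\,\mathbb E[(1+r+Y_{t_0})1\{Y_{t_0}>0\}]$, with $Y$ the process without threshold. The Gaussian $Y_{t_0}$ has fixed variance and a mean decreasing linearly in $r$, so again $f_i\le Ce^{-cr^2}$.

In both cases $\ell\to-\infty$ along the ray, a contradiction. The superlevel sets are therefore compact, and a maximizer exists. ∎

## Appendix B: Proof of Theorem 2

### B.1 The stimuli

For a step function $\xi$ on $[0,1]$, put

$$p(g)=\int_0^1e^{-g(1-t)}\xi(t)\,dt,\qquad \omega(g)=\frac{1-e^{-g}}g,\qquad v_g=\frac{1-e^{-2g}}{2g}.$$

The functions $p$ are dense in $C(J)$. Indeed, a measure on $J$ that annihilates them has an entire Laplace transform vanishing on $[0,1]$, so it is zero.

For large $K$ we use three waveforms:

$$x_0(t)=K^3,\qquad x_\pm(t)=\begin{cases}-K\mp\xi(t),&0\le t\le1,\\ K^3,&t>1.\end{cases}$$

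Fix constants $\chi,\omega_*>0$, and describe the three interval lengths by numbers $\tau_0,\tau_\pm$:

$$T_0=K^{-3}(\chi+K^{-3/2}\tau_0),\qquad T_\pm=1+K^{-3}(K\omega_*+\tau_\pm).$$

Replace $(a,\mu)$ by coordinates $(\zeta,\nu)$ defined by

$$a=k\chi+K^{-3/2}\zeta,\qquad ae^{-g}+(\mu+kK)\,\omega(g)=kK\omega_*+\nu .$$

For each $g$, the map $(a,\mu,k)\mapsto(k,\nu,\zeta)$ is linear and invertible, so it preserves concavity. Below, $\mathcal K$ is any compact set of $(g,k,\nu,\zeta)$ with $g,k>0$.

**Lemma 2.** *As $K\to\infty$, uniformly on $\mathcal K$ and for $|\tau_0|,|\tau_\pm|\le K^{1/2}$,*

$$\log f_\pm=\log(kK^3)+\log\varphi_{v_g}\big(\nu\pm kp(g)-k\tau_\pm\big)+o(1)(1+\tau_\pm^2),$$

$$\log f_0=\log(kK^{9/2})+\log\varphi_{\chi}(\zeta-k\tau_0)+o(1)(1+\tau_0^2).$$

*Proof.* On $\mathcal K$ we have $\mu=O(K)$, and $a$ is bounded away from $0$ and $\infty$.

For $x_\pm$, the drive on $[0,1]$ lies between $cK$ and $CK$, and $m(1)=kK\omega_*+\nu\pm kp(g)$. The ramp has drive $\mu-kK^3$ and lasts $O(K^{-2})$. Hence

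$$m(T)=\nu\pm kp(g)-k\tau_\pm+O(K^{-1}),\qquad v(T)=v_g+o(1).$$

In particular $z(S)/S=O(K^{1/2})$. By (4), $\dot w\ge cK$ before the ramp, and $-\dot w=e^{-g}kK^3(1+o(1))$ on it. So for some $\lambda_1,\lambda_2=e^{-g}kK^3(1+o(1))$,

$$\min\{\lambda_1(S-s),\,a+cKs\}\le w(s)\le\lambda_2(S-s).$$

Lemma 1 gives $e^{gT}\Psi(w)=kK^3(1+o(1))$, and (5) gives the first formula.

For $x_0$ we have

$$m(T)=K^{-3/2}(\zeta-k\tau_0)+O(K^{-2}),\qquad v(T)=\chi K^{-3}(1+o(1)).$$

Thus $z(S)/S=O(K^2)$, and $-\dot w=kK^3(1+o(1))$ throughout. Lemma 1(i) and (ii) give $\Psi(w)=kK^3(1+o(1))$, and (5) gives the second formula. ∎

### B.2 From a limit to the profile

Both parts of the theorem lead to a limit of the form

$$\Lambda=3\log k-\log v_g-\frac{(\nu-k\nu_0)^2+k^2Q(g)}{v_g}-\frac{\zeta^2}{2\chi}, \tag{6}$$

with $Q$ continuous and positive on $J$. For each $g$ its unique maximizer is $k^2=3v_g/2Q(g)$, $\nu=k\nu_0$, $\zeta=0$. The maximum is

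$$\Pi(g)=\tfrac12\log v_g-\tfrac32\log Q(g)+\text{const}. \tag{7}$$

Choose a compact box $\mathcal B$ of $(k,\nu,\zeta)$, with $k>0$, whose interior contains all these maximizers. On the boundary of $\mathcal B$, $\Lambda$ falls short of $\Pi$ by an amount bounded below uniformly in $g$.

Suppose that $\ell$, after a positive rescaling and a shift, is close enough to $\Lambda$ on $J\times\mathcal B$. Then for each $g$ its maximum over $\mathcal B$ is interior. By Theorem 1(i), that maximum is global in $\beta$. So $P$ is attained, is continuous, and after the same normalization is uniformly close to $\Pi$.

### B.3 Part (a)

Take $\chi=\omega_*=1$ and $\tau_0=\tau_\pm=0$. Choose $\xi$ so that $p$ closely approximates the positive function $v_g^{1/6}e^{-\psi(g)/3}$. By Lemma 2, $\ell$ minus a constant depending on $K$ converges on compact sets to (6), with $\nu_0=0$ and $Q=p^2$. By (7), $\Pi$ approximates $\psi$ up to a constant. Now take $K$ large and apply B.2.

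In this example the sum in Theorem 1(i) exactly cancels the limiting curvature in $\nu$. Hence its factor $\frac12$ is optimal.

### B.4 Part (b)

Reversing the sign of the stimulus if necessary, assume $k^*>0$. Take $\chi=a^*/k^*$ and $\omega_*=\omega(g^*)$, and write $v_*=v_{g^*}$. The coordinates of $\theta^*$ are then $\zeta^*=0$ and $\nu^*=a^*e^{-g^*}+\mu^*\omega_*$, independent of $K$. The triples of intervals are independent and identically distributed.

Apply Lemma 2 at $\theta^*$. On $|\tau|\le K^{1/2}$, the densities of $\tau_\pm$ and $\tau_0$ agree, up to factors $e^{o(1)(1+\tau^2)}$, with those of

$$N\big(\nu^*/k^*\pm p(g^*),\ v_*/k^{*2}\big)\qquad\text{and}\qquad N\big(0,\ \chi/k^{*2}\big). \tag{8}$$

We next show that the remaining values of $\tau$ contribute nothing to the expected log likelihood in the limit.

*They have probability at most $Ce^{-cK}$.* Let $t^-<t^+$ be the times corresponding to $\tau=-K^{1/2}$ and $\tau=K^{1/2}$.

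For $x_\pm$, we have $m(t^+)\le-cK^{1/2}$ and $v(t^+)\le C$, which bounds $\Pr(T>t^+)$. Up to time $t^-$ we have $z(s)\ge\min\{a^*+cKs,\ cK^{1/2}\}$. Brownian motion crosses the sloping line with probability at most $e^{-2a^*cK}$. It crosses the constant level in bounded time with probability at most $Ce^{-cK}$.

For $x_0$, the path $z$ exceeds $cK^{-1}$ up to $t^-$ and is below $-cK^{-1}$ at $t^+$. The elapsed time is $O(K^{-3})$, so the same bound follows.

*The log density has polynomial moments.* Use (3) with $F(y)=-gy$. The drive has size and total variation $O(K^3)$, and $\|R\|$ is at most $a$ plus $\sqrt T$ times a variable with Gaussian tails. Dropping the negative square gives an upper bound, and Jensen's inequality gives a lower bound. Together they yield

$$\sup_{\mathcal K}|\log f|\le CK^6(T^{-1}+1+T^2). \tag{9}$$

Under $\theta^*$, we have $\Pr(T\le t)\le Ce^{-c/t}$ for $t\le cK^{-3}$, because $z\ge a^*/2$ until then. After time $1$ the drift is at most $-1$ until the spike. So $(T-1)^+$ is dominated by the hitting time of a Brownian motion with drift $-1$ started at $Y_1^+$, where $Y_1$ is Gaussian with mean $O(K^3)$ and bounded variance. Thus $\mathbb E(T^{-2}+T^4)\le K^C$.

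By Cauchy–Schwarz, the event $|\tau|>K^{1/2}$ contributes at most $K^Ce^{-cK}$ to the expectation.

On the complementary event, apply Lemma 2, (8) and dominated convergence. The expected log likelihood of a triple, minus a constant depending on $K$, converges uniformly on $\mathcal K$ to (6), with

$$\nu_0=\frac{\nu^*}{k^*},\qquad Q(g)=\big(p(g)-p(g^*)\big)^2+\frac{v_*+v_g/2}{k^{*2}} .$$

At $g=g^*$ the maximizer is $\theta^*$. By (7),

$$\Pi(g)-\Pi(g^*)=\psi_0(g)-\frac32\log\Big(1+\frac{k^{*2}(p(g)-p(g^*))^2}{v_*+v_g/2}\Big),$$

where

$$\psi_0(g)=\frac12\log\frac{v_g}{v_*}-\frac32\log\frac{2v_*+v_g}{3v_*}.$$

Choose $\lambda>2\|\psi_0\|/\varepsilon$ and put $\psi_1=\min(\lambda\psi,\psi_0)$. Then $\psi_1\le\psi_0$, $\psi_1(g^*)=0$, and $\|\psi_1-\lambda\psi\|<\lambda\varepsilon/2$. The equation $\Pi-\Pi(g^*)=\psi_1$ can be solved for a continuous nonnegative function $p-p(g^*)$ vanishing at $g^*$. By density, we can therefore choose $\xi$ so that $\|\Pi-\Pi(g^*)-\psi_1\|<\lambda\varepsilon/4$.

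Now fix a sufficiently large $K$. The log likelihood of a triple is continuous on $J\times\mathcal B$ and has an integrable envelope by (9). The uniform strong law of large numbers (Jennrich, 1969) shows that $\ell/n$ converges to its expectation uniformly on this set, almost surely. Section B.2 completes the proof. ∎

## Appendix C: Proof of Theorem 3

Fix $\beta\in\mathcal D$ and one interval. Let

$$\mathcal A_\delta=\{Y>0\text{ on }[0,T],\ Y_T\le\delta\}.$$

By Lemma 1, $\Pr(\mathcal A_\delta)\sim f\delta^2$ as $\delta\downarrow0$.

*A conditional moment bound.* We claim that, uniformly in $t\le T$,

$$\mathbb E[Y_t^2\mid\mathcal A_\delta]^{1/2}\le A+4UT+\sqrt{3T}+o(1). \tag{10}$$

By Cauchy–Schwarz, $|z(s)-a|\le U\int_0^te^\Gamma\le U\sqrt{Ts}$ at $s=s(t)$. Therefore

$$-2U\sqrt{Ts}\le w(s)\le a+2U\sqrt{Ts}.$$

Condition on survival and on $Z_S=\delta'$, where $0<\delta'\le e^{\Gamma(T)}\delta$. Then $Z=w+\delta's/S+b$, with the bridge $b$ conditioned to stay above $-w-\delta's/S$. Fix $s_0=s(t)>0$. This floor lies below the tangent line $\mathcal L$ to $2U\sqrt{Ts}$ at $s_0$, and $\mathcal L\ge0$.

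A Brownian bridge conditioned to stay above a floor is stochastically increasing in its endpoints and in the floor (Corwin and Hammond, 2014, Lemmas 2.6 and 2.7). Raise the endpoints to just above $\mathcal L$, and then raise the floor to $\mathcal L$. In the limit, $b(s_0)$ is dominated by $\mathcal L(s_0)$ plus a Bessel bridge from $0$ to $0$, whose second moment at $s_0$ is at most $3s_0$. Since $Z\ge0$, the conditional $L^2$ norm of $Z_{s_0}$ is at most

$$a+\delta'+4U\sqrt{Ts_0}+\sqrt{3s_0}.$$

As $\gamma\ge0$, we have $e^{-\Gamma(t)}\le1$ and $e^{-\Gamma(t)}\sqrt{s_0}\le\sqrt T$. Multiplying by $e^{-\Gamma(t)}$ and averaging over $\delta'$ proves (10).

*Second differences.* Let $\mathcal E_0,\mathcal E_\pm$ be the Girsanov densities of (1) relative to Brownian motion, with $l$th conductance $g_l$ and $g_l\pm\eta$. Their logarithms are quadratic in $g_l$, so

$$\sqrt{\mathcal E_+\mathcal E_-}=\mathcal E_0\exp\Big(-\frac{\eta^2}2\int_0^T(\gamma^{(l)}Y)^2dt\Big).$$

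The Cauchy–Schwarz and Jensen inequalities give

$$\log{\Pr}_+(\mathcal A_\delta)+\log{\Pr}_-(\mathcal A_\delta)-2\log{\Pr}_0(\mathcal A_\delta)\ge-\eta^2\int_0^T\mathbb E_0[Y_t^2\mid\mathcal A_\delta]\,dt .$$

Let $\delta\downarrow0$, use (10), and sum over intervals. Then $\ell+\frac M2g_l^2$ is midpoint convex in $g_l$. Being measurable, it is convex.

Taking the supremum over $\beta\in\mathcal D$ preserves convexity. The supremum is finite by (5) and the Lipschitz bound on $\Psi$. On a segment of length at most $\Delta$ in one coordinate, $P_{\mathcal D}$ therefore exceeds its larger endpoint value by at most $M\Delta^2/8$. Applying this to the $d$ coordinates in turn proves the theorem. ∎

## Appendix D: Proof of Theorem 4

If $F$ is affine, $\ell$ is concave by Theorem 1(i). Assume from now on that $F$ is not affine, and extend it by $F(y)=F(0)$ for $y<0$.

### D.1 Short intervals

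Take an interval of length $T=\lambda\epsilon$ with stimulus $x(t)=-T^{-1}\phi'(t/T)$, where $\phi$ is smooth with support in $(0,\frac12)$. Write $\mu=-\rho/\epsilon$, and put

$$w(r)=a(1-r)+k\phi(r),\qquad f^\circ=\frac a{\sqrt{2\pi T^3}}\,e^{-(a-\rho\lambda)^2/2T}.$$

Let $\pi$ be the probability that $w+\sqrt T\,b>0$ on $[0,\frac12]$, where $b$ is a standard Brownian bridge.

**Lemma 3.** *As $\epsilon\to0$, locally uniformly in $a>0$, $\rho$ and $k$,*

$$f=f^\circ\exp\Big((\rho\lambda-a)\int_0^1F(w(r))\,dr\Big)\,\big(\pi+o(1)\big).$$

*Proof.* In (3), write $\log\mathcal E=\int u\,dY-\frac12\int u^2+G$, where

$$G(Y)=-\int_0^aF-\int_0^TF(Y)\,u\,dt-\frac12\int_0^T\big(F'(Y)+F(Y)^2\big)dt .$$

The constant part $\mu$ of $u$ turns $q_a(T)$ into $f^\circ$.

On $[0,T/2]$, the Bessel bridge has density $(2Y_{T/2}/a)\,1\{Y>0\}$ relative to the Brownian bridge from $a$ to $0$. The remaining part of $u$ supplies the Cameron–Martin density that shifts this Brownian bridge by $k\phi(t/T)$. Hence

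$$\frac f{f^\circ}=\mathbb E\Big[\frac{2Y_{T/2}}a\,1\{Y>0\text{ on }[0,T/2]\}\,e^{G(Y)}\Big].$$

Here $Y(rT)=w(r)+\sqrt T\,b(r)$ for $r\le\frac12$, and $Y$ continues as a Bessel bridge to $0$.

We may arrange that $\sup_r|Y(rT)-w(r)|\le\sqrt T\,\Xi$, where $\Xi$ has a fixed law with Gaussian tails. Since $Tu=w'+a-\rho\lambda$ and $\int_0^1F(w)w'=-\int_0^aF$, on the survival event we have

$$G\to(\rho\lambda-a)\int_0^1F(w),\qquad 2Y_{T/2}/a\to1.$$

The growth condition on $F$ gives $G\le C(1+T\Xi^2)$. Dominated convergence finishes the proof. ∎

### D.2 The record

Since $F$ is not affine, there are $y_0>0$ and $0<\eta<y_0/4$ with

$$F(y_0+\eta)+F(y_0-\eta)\ne2F(y_0).$$

Put $a_0=4y_0/3$ and $w_0(r)=a_0(1-r)$, so that $w_0(\frac14)=y_0$. Take $0\le\phi\le\eta$ approximating $\eta$ times the indicator of a short interval around $\frac14$. For one of the choices $\lambda\in\{\frac12,2\}$, the even continuous function

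$$H(k)=a_0(\lambda-1)\int_0^1\big[F(w_0+k\phi)+F(w_0-k\phi)-2F(w_0)\big]dr$$

satisfies $H(1)>0=H(0)$. Fix this $\lambda$. By continuity, there is $k_1\in(0,1)$ with

$$0<H_1:=\max_{[-k_1,0]}H\ <\ H_2:=\max_{[0,1]}H .$$

The record consists of three groups of intervals.

1. Two intervals have length $\lambda\epsilon$ and waveforms $\phi$ and $-\phi$. For $|k|\le1$, the paths $w_0\pm k\phi$ are positive on $[0,\frac12]$.
2. Two intervals have length $\epsilon$ and waveforms $\phi_1\ge0$ and $\phi_2\le0$. These are scaled so that $w_0+k\phi_1$ is positive on $[0,\frac12]$ exactly when $k>-k_1$, and $w_0+k\phi_2$ exactly when $k<1$.
3. There are $\lfloor\kappa/\epsilon\rfloor$ intervals of length $\epsilon$ with zero stimulus, where $\kappa=2a_0^2(1-\lambda)^2/\lambda$.

Write $\rho=a+\sqrt\epsilon\,\zeta$. Restrict $(a,\zeta)$ to a compact box $\mathcal B\subset\{a>0\}$ centered at $(a_0,0)$, and $k$ to $[-2,2]$.

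Let $L_0(a,\zeta)$ be the product of the densities in group 3 and the four factors $f^\circ$ from groups 1 and 2. It does not depend on $k$. By Lemma 3, $\epsilon\log L_0$ minus a constant depending on $\epsilon$ converges uniformly on $\mathcal B$ to

$$\kappa\big(\log a-\zeta^2/2\big)-a^2(1-\lambda)^2/\lambda .$$

This function has the unique maximizer $(a_0,0)$. Also by Lemma 3, $L/L_0$ is uniformly bounded.

Put

$$\tilde L=\frac{L}{\max_{\mathcal B}L_0}\,\exp\Big(-2a_0(\lambda-1)\int_0^1F(w_0)\Big).$$

As $\epsilon\to0$, consider parameter points converging to $(a,\zeta,k)$. Lemma 3 gives the following.

- If $(a,\zeta)\ne(a_0,0)$, then $\tilde L\to0$, because $L_0/\max L_0\to0$.
- If $(a,\zeta)=(a_0,0)$ and $k\notin[-k_1,1]$, then $\tilde L\to0$, because a factor $\pi$ from group 2 tends to $0$.
- Otherwise $\limsup\tilde L\le e^{H(k)}$. If the points maximize $L_0$ and $-k_1<k<1$, then $\tilde L\to e^{H(k)}$, because all four factors $\pi$ tend to $1$.

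So the maxima of $\tilde L$ over $\mathcal B\times[-2,0]$ and $\mathcal B\times[0,2]$ converge to $e^{H_1}$ and $e^{H_2}$, both larger than $1$. On the boundaries of these two boxes, the upper limit of $\tilde L$ is at most $1$. For small $\epsilon$, both maxima are therefore interior, and the first is strictly lower than the second. The first is a non-global local maximum of $L$. ∎
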